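# Complete but Stuck: Two Limits of Supervised Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory explains linear representations through what a classifier must learn at the minimum of its loss. Zhou and Klindt recently located a threshold: optimal encoders are linear in the latents once their width reaches the effective latent dimension, and generically nonlinear below it. We determine how far each statement can be strengthened. Above the threshold, no surplus of neurons over latents can replace *global* optimality. Take any task from their generative model with at least three latents, and any width $m$. Adding $m+1$ classes, and no latents, creates a local minimum at which all the original classes are predicted at chance. No encoder architecture can leave it by continuous descent. A similar construction works for sparse latents under the spark condition, where the local minimum also survives a trainable bias. Below the threshold, the word *generically* can be deleted exactly when the number of classes is prime.

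## 1 Introduction

Why should a nonlinear network represent the causes of its inputs linearly? One answer is that the loss forces it to. If the true posterior is log-linear and the network matches it, the last layer contains a linear image of the latents [2–4].

Zhou and Klindt [1] turn this into a dichotomy between the width $m$ and the effective latent dimension $n'$. For $m\ge n'$, global minimizers are linear up to directions that the readout ignores, and they support sparse recovery (their Theorems 4.1 and 4.4). For $m<n'$, global minimizers are generically nonlinear (their Theorem 4.2).

Training is a local search, so one would like the first half to hold at local minima, at least when $m\gg n'$. Low-rank least squares has no spurious local minima [5], and a constant factor of extra rank removes them for well-conditioned convex losses [6]. We show that cross-entropy behaves differently, even on the data models of [1].

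**Contributions.** **1.** Every generative task with $n\ge3$ latents extends, by $m+1$ classes, to one with a width-$m$ local minimum that ignores the original task (Theorem 1). Its loss can be arbitrarily close to that of guessing while the optimal loss is arbitrarily close to zero. **2.** We prove a sparse counterpart that adds at most four effective dimensions (Theorem 2). **3.** A linear optimum below the threshold requires a composite number of classes, at least $(m+1)(n'-m+1)$. Both conditions are sharp (Theorem 3).

## 2 Related Work

**Benign landscapes.** Factorized convex problems have no spurious minima when the inner dimension imposes no rank constraint [7]. With free features and $K$ classes, regularized cross-entropy is benign when $m>K$ [8]. For a smooth, strongly convex loss with condition number $\kappa$ and a positive semidefinite solution of rank $r^*$, any rank $r\ge r^*$ above $\frac14(\kappa-1)^2r^*$ suffices [6].

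**Spurious minima.** Convex losses can have bad minima under a rank constraint [9], and matrix completion can have them at the true rank [10]. Closest to Theorem 1 are the spurious second-order points of overparameterized factorizations in [6, 11], which use specially designed quadratic losses or semidefinite programs. Shallow ReLU regression can also have spurious minima at every width [12]. Here the loss is ordinary cross-entropy, the encoder is unrestricted, and all but $m+1$ classes are prescribed in advance. We know of no earlier cross-entropy example that is realizable at a fixed width and has spurious minima at arbitrarily larger widths.

**Borrowed tools.** We use the classical maximum-entropy duality, applied to the softmax bottleneck in [13]. It is known that a class whose readout vector lies inside the convex hull of the others is suppressed [14]; we show that the loss can hold it there. Lemma A.2 is the standard rank-deficiency argument [7, 9]. Theorem 3 factors exponential sums in the spirit of Ritt [15], and evaluates the factors at a point as in the theory of integer tilings [16].

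## 3 Data Generating Processes

We follow [1]. A data generating process (DGP) has a latent $z\in\mathbb R^n$, $K$ classes, and posterior $p(z)=\operatorname{softmax}(W^*z)$. The rows $w_y$ of $W^*$ sum to zero, and $n'=\operatorname{rank}W^*$. The observation map is invertible, so we work with the composite encoder $h$, an arbitrary continuous map from latents to $\mathbb R^m$. For a readout $U\in\mathbb R^{K\times m}$,
$$q(z)=\operatorname{softmax}(Uh(z)),\qquad \mathcal L(h,U)=\mathbb E\,\mathrm{CE}(p(Z),q(Z)).$$
The Bayes loss $\mathcal L^*=H(Y\mid Z)$ is attained whenever $m\ge n'$. Uniform guessing has loss $\log K$.

### 3.1 Generative Setting

Labels are uniform, and class $y$ has density $f_y(z)=e^{-\langle\lambda_y,z\rangle}$ on $\mathbb R^n_+$, with positive rates satisfying $\prod_j\lambda_{yj}=1$. Up to rescaling $z$, this is the constant-entropy model of [1]. We call it *full rank* if $n'=n$, as assumed there. Adding classes preserves full rank.

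### 3.2 Discriminative Setting

The law of $z$ is arbitrary. We call the DGP *$k$-sparse* if $\|z\|_0\le k$ and $W^*=U^*A^*$, where $A^*\in\mathbb R^{n'\times n}$ has no nonzero $2k$-sparse null vector. This is the spark condition of [1].

## 4 Theory

Let $L(U)=\inf_h\mathcal L(h,U)$. By a *local minimum* we mean a local minimizer of $L$ together with an optimal encoder. Such a pair locally minimizes $\mathcal L$ in any topology on encoders. It is *spurious* if it is not a global minimum.

**Definition.** A *trap* is an open set $\mathcal O$ of readouts on which $L$ attains a minimum $L_{\mathcal O}$, with
$$\mathcal L^*<L_{\mathcal O}<\inf_{U\in\partial\mathcal O}L(U).$$

Suppose training starts in $\mathcal O$ below the boundary level, moves $U$ continuously, and never increases the loss. Then it stays in $\mathcal O$, however $h$ is parametrized.

For $m\ge n'$, the minima in a trap are spurious. Since $\mathcal L$ is convex in $U$, their readouts are already the best linear probes of $h$. Hence $W^*z$ is not a linear function of $h(z)$, and linear identifiability fails.

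### 4.1 Traps in the Generative Setting

**Theorem 1 (Every task extends to a trap).** Let $n\ge3$, $m\ge1$ and $\varepsilon>0$. Take any generative DGP with a set $\mathcal Y_0$ of $N\ge1$ classes and mutual information $I_0=I(Y;Z)$. One can add $m+1$ classes, keeping $n$ and the old rates, so that the new generative DGP, with $K=N+m+1$, has a trap $\mathcal O$ at width $m$ such that:

(a) $L_{\mathcal O}>\frac NK\log(N+1)$ and $L_{\mathcal O}-\mathcal L^*>\frac NK I_0$.

(b) At every minimizer in $\mathcal O$, $\mathbb E\big[\|q(Z)-\mathsf u\|_1\mid Y\in\mathcal Y_0\big]<\varepsilon$, where $\mathsf u$ is uniform on $\mathcal Y_0$ and one added class.

The trap persists under small changes of all the rates.

**Corollary.** Let $3\le n\le m$.

(i) For every $\delta>0$, some full-rank generative DGP with $n$ latents has $\mathcal L^*<\delta$ and a width-$m$ trap with $L_{\mathcal O}>\log K-\delta$.

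(ii) Some full-rank generative DGP with $n$ latents and $K$ classes has a width-$m$ trap if and only if $m\le K-2$.

Proofs in Supplement A.2.

One added class, the *anchor*, gets readout vector $0$. The other $m$, the *guards*, get $e_1,\dots,e_m$. The old classes sit inside this simplex, near the anchor, where two forces hold them.

On old inputs, all activations are very negative in order to rule out the guards. This lowers the old logits, so these inputs pull the old readout vectors toward $0$. On certain rare anchor inputs, guard $i$ is far less likely than the other guards. There the network rejects the old classes by driving neuron $i$ down, which becomes costlier as their vectors approach the face $\{u_i=0\}$.

A polygon in two latent coordinates can have any number of sides, and supplies such inputs for all $m$ faces. The third coordinate restores the product constraint on the rates.

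> **TL;DR:** Three latents can tie up any number of neurons. The network then guesses on a task that three neurons could solve.

### 4.2 Traps in the Discriminative Setting

**Theorem 2 (Sparse traps).** Take a DGP with $N$ equally likely classes and effective dimension $n'\ge2k$, whose latents are nonzero, non-negative and $k$-sparse. For every $m\ge1$ and $\varepsilon>0$ there is a $k$-sparse DGP with $m+1$ more classes, $m+1$ more latent coordinates, and effective dimension at most $n'+4$, such that:

(a) With probability at least $N/K-\varepsilon$, the latent is drawn from the old law. On these latents, the new posterior is within $\varepsilon$ of the old one in mean $\ell_1$ distance.

(b) There is a width-$m$ trap whose minimizers predict within $\varepsilon$ of $\mathsf u$ on the old latents, in the same sense.

(c) If the readout has a trainable bias, there is still a local minimum with this prediction and with loss above $\mathcal L^*$.

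Proof in Supplement A.3.

> **TL;DR:** Sparsity, the spark condition and a readout bias do not remove the bad minima.

### 4.3 Linear Optima Below the Threshold

Theorem 4.2 of [1] excludes degenerate cases and assumes that $\ker A$ meets the interior of the latent support. On $\mathbb R^n_+$, that assumption fails for every $A$ with a nonzero non-negative row. The next theorem needs neither restriction.

**Theorem 3 (Prime class counts force nonlinearity).** Let $1\le m<n'$.

(a) Suppose the latent support has nonempty interior and some global minimizer has $h(z)=Az$ on it. Then $K$ is composite and $K\ge(m+1)(n'-m+1)$.

(b) For $K=(m+1)(n'-m+1)$, there is such a DGP, with distinct rows $w_y$, in which every global minimizer is linear on the support.

Proof in Supplement A.4.

Every composite number has the form in (b). Thus nonlinearity holds for all such $K$-class DGPs and all $1\le m<n'$ exactly when $K$ is prime.

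> **TL;DR:** With too few neurons and 1009 classes, an optimal encoder is never linear. With 1000 classes, it can be.

### 4.4 Summary

| Regime | Outcome |
|---|---|
| $m\ge K-1$ | No traps |
| $3\le n'\le m\le K-2$ | Global minima are linear [1], but traps can exist |
| $m<n'$, with $K$ prime or $K<(m+1)(n'-m+1)$ | No global minimum is linear |
| $m<n'$, with $K=(m+1)(n'-m+1)$ | All global minima can be linear |

## 5 Limitations

These are worst-case results for the unregularized population loss, and we report no experiments.

**Basins.** The added classes have extreme parameters and the barriers are low. We make no claim about how often random initialization reaches a trap.

**Scope.** Theorem 1 leaves open $n=2$ and readouts with a bias. Activations are unconstrained, so we do not address the axis-alignment theorem of [1].

## 6 Discussion

The latent dimension determines when a perfect fit exists. It does not determine when local optimality implies a perfect fit: in the generative model of [1], that guarantee needs $K-1$ neurons even for three latents. An identifiability theorem for trained networks with fewer neurons must therefore use more, such as the initialization, the training noise, or further restrictions on the classes.

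# Supplement

## A Proofs

### A.1 General Lemmas

Write $|x|$ for the $\ell_1$ norm. For $\mu\in\mathbb R^K_+$, let $H(\mu)=\sum_y\mu_y\log(|\mu|/\mu_y)$ and
$$\ell(\mu,U,b)=\max\{H(q)+\langle b,q-\mu\rangle:\ q\ge0,\ |q|=|\mu|,\ U^\top q=U^\top\mu\}.$$
Both are homogeneous of degree one in $\mu$, and $\ell\ge H$. The bias $b$ is needed only for Theorem 2(c), and we omit it when it is zero. Let $S(U)\subseteq\mathbf 1^\perp$ be the span of the centered columns of $U$.

**Lemma A.1 (Duality).** For a probability vector $p$ and $h\in\mathbb R^m$, put $q^h=\operatorname{softmax}(Uh+b)$. Then $\ell(p,U,b)\le\mathrm{CE}(p,q^h)$, with equality exactly when $U^\top q^h=U^\top p$. In that case $q^h$ is the maximizer in $\ell$. For $p>0$, such an $h$ exists and can be chosen continuously in $p$.

Consequently $L(U)=\mathbb E\,\ell(p(Z),U)$, and an encoder attains it. This value depends only on $S(U)$, and is continuous over subspaces of a fixed dimension.

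*Proof.* For feasible $q$,
$$H(q)+\langle b,q-p\rangle=\mathrm{CE}(p,q^h)-\mathrm{KL}(q\|q^h).$$
This gives the inequality and its equality case. For $p>0$, the function $\theta\mapsto\mathrm{CE}(p,\operatorname{softmax}(\theta+b))$ is coercive on $\mathbf 1^\perp$ and has positive definite Hessian there. Its minimizer on a subspace $S$ is unique, and is smooth in $(p,S)$ by the implicit function theorem. For $S=S(U)$, stationarity reads $U^\top q^h=U^\top p$. Continuity of $L$ follows by bounded convergence. ∎

**Lemma A.2 (Idle neuron).** If $(h,U)$ is a local minimum and $\langle d,h(Z)\rangle=0$ almost surely for some $d\ne0$, then $q=p$ almost surely.

*Proof.* For small $\alpha\in\mathbb R^K$, the readout $U+\alpha d^\top$ gives the same predictions with $h$. By local minimality, $h$ is optimal for it too. So $(U+\alpha d^\top)^\top(q-p)=0$ almost surely. Take $\alpha=0$, and then small multiples of the basis vectors. ∎

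**The readout box.** The classes are $\mathcal Y_0$, the anchor $0$, and the guards $1,\dots,m$. Let $V$ have columns $v_1,\dots,v_m\in\mathbb R^{\mathcal Y_0}$, and write $\bar v$ for the mean entry of a vector $v$. Given $c_1,\dots,c_m>0$, put
$$\mathcal B=\Big\{V:\ |v_i(y)-c_i|\le\frac{c_i}{2N+2}\ \text{ for all }i,y\Big\}.$$
For $s>0$, let $U_V$ have rows
$$u_0=0,\qquad u_i=e_i,\qquad u_y=s\,(v_1(y),\dots,v_m(y))\quad(y\in\mathcal Y_0).$$
Set $\tau=\log(1/s)$. We take $s$ small enough that $\tau\ge1$ and $|u_y|<1$ for $y\in\mathcal Y_0$. Asymptotics are for $s\to0$, uniformly on $\mathcal B$. Constants $C$ do not depend on $s$ or $V$.

**Lemma A.3 (Continuity).** Fix $s$. Then $\ell(\mu,U_V,b)$ and its unique maximizer are continuous in $(\mu,V,b)$. For each $\delta>0$ there is $M$ such that, for all $V\in\mathcal B$,
$$|\ell(\mu,U_V)-\ell(\mu',U_V)|\le\delta(|\mu|+|\mu'|)+M|\mu-\mu'|.\tag{1}$$
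The same bound holds for $H$.

*Proof.* Let $\pi_{yi}>0$, for $0\le i\le m$, be the barycentric coordinates of $u_y$ in the simplex $u_0,\dots,u_m$. A feasible $q$ is determined by $x=q|_{\mathcal Y_0}\ge0$, subject to
$$\sum_y\pi_{yi}x_y\le\mu_i+\sum_y\pi_{yi}\mu_y\qquad(0\le i\le m).$$
These sets are compact, locally bounded, and have closed graph. The point $x=0$ is always feasible. If $x\neq0$ is feasible, then $(1-\eta)x$ satisfies the displayed inequalities strictly for $0<\eta<1$, so it stays feasible for nearby parameters. Berge's maximum theorem and strict concavity give continuity. For (1), normalize to $|\mu|+|\mu'|=1$ and use uniform continuity. ∎

**Lemma A.4 (From a box to a trap).** Let $F(V)=L(U_V)$. If $\mathcal L^*<\min_{\mathcal B}F<\min_{\partial\mathcal B}F$, then
$$\mathcal O=\{U_VG+\mathbf 1g^\top:\ V\in\operatorname{int}\mathcal B,\ G\in GL_m,\ g\in\mathbb R^m\}$$
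is a trap, and $L_{\mathcal O}=\min_{\mathcal B} F$.

*Proof.* Rows $0,\dots,m$ of a readout determine $g$ and $G$ continuously. When $G$ is invertible, the other rows determine $V$ continuously. So $\mathcal O$ is open, and $L=F(V)$ on it. By compactness of $\mathcal B$, a boundary point has the same form with $V\in\mathcal B$, where either $V\in\partial\mathcal B$ or $G$ is singular.

In the first case its loss is at least $\min_{\partial\mathcal B}F$. In the second, its loss is at least $F(V,d):=L(U_V(I-dd^\top))$, for a unit vector $d$ orthogonal to the range of $G$.

By Lemma A.1, $F(V,d)$ is continuous on a compact set, and it is at least $F(V)$. If it ever equalled $\min F$, then $V$ would be an interior minimizer with an optimal encoder orthogonal to $d$. Lemma A.2 would give $\min F=\mathcal L^*$, a contradiction. ∎

Put $\Lambda(b)=\log(1+\sum_{y\in\mathcal Y_0}e^{b_y})$, and let $\mathsf u$ be uniform on $\mathcal Y_0\cup\{0\}$.

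**Lemma A.5 (Old inputs).** Uniformly over probability vectors $p$ and biases $|b|\le s^{1/3}$, both supported on $\mathcal Y_0$,
$$\ell(p,U_V,b)=\Lambda(b)-\langle b,p\rangle+s\tau\Big[\sum_i\Big\langle v_i,\ p-\frac{\mathbf 1}{N+1}\Big\rangle+o(1)\Big],$$
and the maximizer tends to $\mathsf u$.

*Proof.* Let $x^b_y=e^{b_y-\Lambda(b)}=\frac1{N+1}+o(1)$. The definition of $\mathcal B$ gives
$$\Big\langle v_i,\ p-\frac{\mathbf 1}{N+1}\Big\rangle\ge\frac{c_i}{2(N+1)^2}.$$
So for small $s$ we obtain a feasible $q$ by taking $q|_{\mathcal Y_0}=x^b$ and $q_i=s\langle v_i,p-x^b\rangle$, with the remaining mass on the anchor. Its objective value is
$$\Lambda(b)-\langle b,p\rangle+s\tau\sum_i\langle v_i,p-x^b\rangle+O(s).$$
For the upper bound, the cross-entropy at $h=-\tau\mathbf 1$ is
$$-\langle b,p\rangle+s\tau\sum_i\langle v_i,p\rangle+\log\Big(1+ms+\sum_ye^{b_y-s\tau\sum_iv_i(y)}\Big),$$
which has the same expansion. Finally, the maximizer has guard mass $O(s)$ by feasibility, and entropy $\log(N+1)+o(1)$. It therefore tends to $\mathsf u$. ∎

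For $r\in\mathbb R^m_+$, define
$$\Psi(V,r)=\max\{H(x,1-|x|):\ x\in\mathbb R_+^{\mathcal Y_0},\ |x|\le1,\ \langle v_i,x\rangle\le r_i\text{ for all }i\}.$$
Let $\psi(v,\rho)$ be the same maximum with only one of the last constraints, $\langle v,x\rangle\le\rho$.

**Lemma A.6 (New inputs).** Let $f\in\mathbb R^K_+$ vanish on $\mathcal Y_0$, with $f_0>0$. Put $r_i=f_i/(sf_0)$ and $\beta=\sum_{i=1}^m\min(f_i,sf_0)$. For small $s$,
$$|\ell(f,U_V)-H(f)-f_0\Psi(V,r)|\le C|f|^{1/4}\beta^{3/4}.$$

*Proof.* Write $q|_{\mathcal Y_0}=f_0x$. The moment constraints give
$$q_i=f_i-sf_0\langle v_i,x\rangle,\qquad q_0=f_0\Big(1-|x|+s\sum_i\langle v_i,x\rangle\Big).$$
Call this vector $q(x)$. Every $x$ feasible for $\Psi$ has $q(x)\ge0$.

Conversely, $q(x)\ge0$ implies $|x|\le2$ for small $s$. It follows that $sf_0\langle v_i,x\rangle\le C\min(f_i,sf_0)$, and hence $f_0(|x|-1)\le C\beta$. The point $x'=x/\max(1,|x|)$ is feasible for $\Psi$, and $q(x)$ is within $C\beta$ of
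$$\tilde q=(f_0x',\ f_0(1-|x'|),\ f_1,\dots,f_m).$$
Now $H(\tilde q)=H(f)+f_0H(x',1-|x'|)$, and both vectors have mass $|f|$. Entropy is Hölder continuous of order $3/4$ on the simplex, which gives the bound. ∎

**Lemma A.7 (Symmetrization).** For $v>0$, we have $\psi(v,\rho)\ge\psi(\bar v\mathbf 1,\rho)$. The inequality is strict if $v$ is nonconstant and $0<\rho<\frac N{N+1}\bar v$.

*Proof.* The maximizer for $\bar v\mathbf 1$ is $x=\min\big(\frac1{N+1},\frac\rho{N\bar v}\big)\mathbf 1$, which is also feasible for $v$. In the stated range, the entropy gradient at $x$ is a nonzero multiple of $\mathbf 1$. By the Lagrange condition, $x$ can be optimal for $v$ only if $v$ is constant. ∎

### A.2 Traps in the Generative Setting

*Proof of Theorem 1.*

**1. The new classes.** Fix distinct Euclidean unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^2$ with positive entries. Let $a_i$ be the length of the segment
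$$\Sigma_i=\{\xi\in\mathbb R^2_+:\ \langle\omega_i,\xi\rangle=1,\ \langle\omega_j,\xi\rangle\le1\text{ for }j\neq i\}.$$
This length is finite. It is positive because $\xi=\omega_i$ satisfies all the inequalities strictly. Define $\mathcal B$ using $c_i=a_i\frac{N+1}N\log(N+1)$, and take the rates
$$\lambda_0=(\sqrt s,\sqrt s,1/s,1,\dots,1),\qquad\lambda_i=(\omega_{i1}+\sqrt s,\ \omega_{i2}+\sqrt s,\ \kappa_i,1,\dots,1).$$
Here $\kappa_i=O(1)$ makes the product equal to one.

Let $f(z)$ and $f^{\rm old}(z)$ be the vectors of new and old densities, padded with zeros. We first treat the two groups as if they never overlapped, and study
$$KF_\infty(V):=\int\ell(f^{\rm old},U_V)\,dz+\int\ell(f,U_V)\,dz.$$
The old posterior has mean $\mathbf 1/N$, so Lemma A.5 gives
$$\int\ell(f^{\rm old},U_V)=N\log(N+1)+s\tau\Big[\frac N{N+1}\sum_i\bar v_i+o(1)\Big].\tag{2}$$
For $i\ge1$, we have $\int\sqrt{f_if_0}=\prod_j\frac2{\lambda_{ij}+\lambda_{0j}}=O(s)$. Thus $\int\beta\le\sqrt s\sum_i\int\sqrt{f_if_0}=O(s^{3/2})$. Lemma A.6 and Hölder's inequality give
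$$\int\ell(f,U_V)=\int H(f)+\int f_0\Psi(V,r)+O(s^{9/8}).\tag{3}$$

**2. Each side of the polygon gives a barrier.** Let $V^{(i)}=(v_1,\dots,v_i,\mathbf 1,\dots,\mathbf 1)$ and $D_i=\Psi(V^{(i)},r)-\Psi(V^{(i-1)},r)$. We claim that, uniformly on $\mathcal B$,
$$\frac1{s\tau}\int f_0D_i\longrightarrow a_iB(v_i),\qquad B(v):=\int_{\mathbb R}\big[\psi(v,e^t)-\psi(\mathbf 1,e^t)\big]dt.\tag{4}$$

Constraint $j$ is redundant when $r_j\ge C$, and it always forces $|x|\le Cr_j$. Hence
$$|D_i|\le C\,\mathbb 1\{r_i<C\}\min_j\sqrt{r_j}.\tag{5}$$
The same reasoning shows that the integral defining $B$ converges.

Put $\xi=(z_1,z_2)$ and $\zeta=z_3/s$. Under $f_0$, these have density $s\,e^{-\sqrt s(\xi_1+\xi_2)-\zeta}$ on $\mathbb R^3_+$, and
$$\log r_j=\tau-\langle\omega_j,\xi\rangle+(1-s\kappa_j)\zeta.$$
With $\omega_i^\perp$ a unit normal to $\omega_i$, substitute
$$\xi=\big(\tau+(1-s\kappa_i)\zeta-t\big)\omega_i+\tau\sigma\omega_i^\perp.$$
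Then $r_i=e^t$ and $d\xi=\tau\,dt\,d\sigma$. The left side of (4) becomes
$$\int_0^\infty\!\!\int_{\mathbb R^2}D_i\,\mathbb 1\{\xi\ge0\}\,e^{-\sqrt s(\xi_1+\xi_2)-\zeta}\,dt\,d\sigma\,d\zeta.$$

If $\xi\ge0$, then $|\xi|\le C\langle\omega_i,\xi\rangle$, so $|\sigma|\le C(1+\zeta+|t|)$. By (5), the integrand is dominated by the integrable function
$$Ce^{t/2-\zeta}\,\mathbb 1\{t\le C,\ |\sigma|\le C(1+\zeta+|t|)\}.$$

Fix $(t,\sigma,\zeta)$. As $s\to0$, we have $\xi/\tau\to\xi^\circ:=\omega_i+\sigma\omega_i^\perp$ and $(\log r_j)/\tau\to1-\langle\omega_j,\xi^\circ\rangle$. Apart from the two endpoints of $\Sigma_i$, there are two cases.

- If $\xi^\circ$ lies in the relative interior of $\Sigma_i$, every constraint $j\ne i$ is eventually redundant. The integrand tends to $[\psi(v_i,e^t)-\psi(\mathbf 1,e^t)]e^{-\zeta}$.
- If $\xi^\circ\notin\Sigma_i$, then either $\xi$ eventually leaves the quadrant or some $r_j\to0$. By (5), the integrand tends to zero.

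Both limits are uniform in $V$. Dominated convergence, applied to the supremum of the error over $\mathcal B$, proves (4).

**3. The two forces balance inside the box.** Sum (4) over $i$ and combine it with (2) and (3). For a number $\Gamma_s$ independent of $V$,
$$KF_\infty(V)=\Gamma_s+s\tau\Big[\sum_iE_i(v_i)+o(1)\Big],\qquad E_i(v)=a_iB(v)+\frac N{N+1}\bar v.$$
The function $t\mapsto\psi(v,e^t)$ increases from $0$ to $\log(N+1)$, and replacing $v$ by $cv$ translates it by $\log c$. So
$$B(cv)=B(v)-\log(N+1)\log c.$$
Since $B$ is also nonincreasing in each entry, it is continuous. Lemma A.7 now gives
$$E_i(v)\ge-a_i\log(N+1)\log\bar v+\frac N{N+1}\bar v,$$
with equality exactly for constant $v$. Thus $E_i$ has the unique minimizer $c_i\mathbf 1$. By compactness of $\partial\mathcal B$, we get $\min_{\mathcal B}F_\infty<\min_{\partial\mathcal B}F_\infty$ for small $s$.

Fix such an $s$, small enough that (2) exceeds $N\log(N+1)$ and that the maximizer in Lemma A.5 is within $\varepsilon/2$ of $\mathsf u$.

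**4. Separating old and new classes.** Multiply the new rate vectors by $\operatorname{diag}(T,1/T,1,\dots,1)$, and call the resulting densities $f^T$. This preserves the product constraint. It amounts to a volume-preserving change of variables, so it also preserves $\int\ell(f,U_V)$ and $\int H(f)$. As $T\to\infty$,
$$\int\min(|f^{\rm old}|,|f^T|)\le\sum_{y\in\mathcal Y_0}\sum_{i=0}^m\int\sqrt{f_y^{\rm old}f_i^T}=O(1/T).\tag{6}$$
Applying (1) to $\mu+\mu'$ and the larger of $\mu,\mu'$ gives
$$|\ell(\mu+\mu')-\ell(\mu)-\ell(\mu')|\le2\delta(|\mu|+|\mu'|)+(M+\log K)\min(|\mu|,|\mu'|).$$
The true loss $F(V)=\frac1K\int\ell(f^{\rm old}+f^T,U_V)$ therefore converges to $F_\infty$ uniformly on $\mathcal B$. Likewise,
$$K\mathcal L^*\to N(\log N-I_0)+\int H(f),\qquad\text{whereas}\qquad KF_\infty>N\log(N+1)+\int H(f).$$
For large $T$, Lemma A.4 yields a trap satisfying (a).

By (6), given $Y\in\mathcal Y_0$, the posterior mass on the new classes tends to zero in mean. Uniform continuity of the maximizer (Lemma A.3) then gives (b).

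Finally, the densities depend continuously on the rates in $L^1$. By (1), the strict inequalities required by Lemma A.4 survive small changes of the rates. ∎

*Proof of the Corollary.* No open piece of the hypersurface $\prod_j\lambda_j=1$ lies in a hyperplane. So if $K>n$, an arbitrarily small change of the rates gives full rank.

For (i), take old rates $(R^y,R^{-y},1,\dots,1)$, for $y=1,\dots,N$. Distinct classes have $\int\sqrt{f_yf_{y'}}\le4/R$, so the old Bayes loss $H_0$ tends to zero as $R\to\infty$. After the extension, the chain rule gives
$$\mathcal L^*\le H\Big(\frac NK,\frac{m+1}K\Big)+H_0+\frac{m+1}K\log(m+1).$$
Also $\log K-\frac NK\log(N+1)\to0$ as $N\to\infty$. Choose $N$ large, then $R$ large, and apply Theorem 1.

For (ii), if $m\le K-2$, apply Theorem 1 with $N=K-m-1$. If $m\ge K-1$, readouts with $S(U)=\mathbf 1^\perp$ are dense and have $L=\mathcal L^*$, so there is no trap. ∎

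### A.3 Traps in the Discriminative Setting

*Proof of Theorem 2.*

**1. An idealized posterior.** Take all $c_i=5$, so that the entries of $V$ lie in $[3.75,6.25]$. Put
$$a=\frac{25N}{(N+1)\log(4N)},\qquad\alpha=\frac{as\tau}K.$$
Let $p^{(0)}$ be uniform on the new classes. For $1\le j\le m$, let $p^{(j)}$ vanish on $\mathcal Y_0$ and satisfy $p^{(j)}_i/p^{(j)}_0=se^{2(i-j)^2}$ for each guard $i$.

Draw each $p^{(j)}$, $j\ge1$, with probability $\alpha$. Split the remaining probability between the old posteriors and $p^{(0)}$ in the ratio $N:(m+1)$. Let $F_\infty(V,b)$ be the mean of $\ell(\cdot,U_V,b)$ under this law, for $b$ supported on $\mathcal Y_0$ with $|b|\le s^{1/3}$.

**2. Expansion.** For $p^{(j)}$ with $j\ge1$, we have $r_j=1$, while $r_i\ge e^2>6.25$ makes the other constraints redundant. Lemma A.6 gives $\ell=\psi(v_j,1)+o(1)$, since the bias changes $\ell$ by at most $|b|$.

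For $p^{(0)}$, use the feasible point with $q|_{\mathcal Y_0}=x^b/(m+1)$ for a lower bound, and $h=\Lambda(b)\mathbf 1$ for an upper bound. They give $\ell=\log(m+1)+\Lambda(b)/(m+1)+O(s)$.

Together with Lemma A.5, and with $\Gamma_s$ independent of $(V,b)$,
$$KF_\infty=\Gamma_s+(1-m\alpha)\big[(N+1)\Lambda(b)-\langle b,\mathbf 1\rangle\big]+s\tau\Big[\sum_jE(v_j)+o(1)\Big],$$
where $E(v)=a\psi(v,1)+\frac N{N+1}\bar v$.

On $[3.75,6.25]$,
$$\frac d{dc}\psi(c\mathbf 1,1)=-\frac{\log(N(c-1))}{c^2}.$$
This is strictly increasing, because $2(c-1)\log(c-1)>c$ there. By the choice of $a$ and Lemma A.7, $5\mathbf 1$ is the unique minimizer of $E$ in the box.

The first bracket is convex with a nondegenerate minimum at $b=0$. On $|b|=s^{1/3}$, it exceeds that minimum by order $s^{2/3}\gg s\tau$. So for small $s$, the minimum of $F_\infty$ is strictly below its boundary values. This holds both on $\mathcal B$ with $b=0$ and on $\mathcal B\times\{|b|\le s^{1/3}\}$.

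The minimum also exceeds the mean entropy of the posterior. Indeed, $\ell\ge H$ always, and on old inputs $\ell=\log(N+1)+o(1)$ while $H\le\log N$. Fix a sufficiently small $s$.

**3. A sparse log-linear realization.** Give an old latent $z$ its old logits plus $T\langle\mathbf 1,z\rangle$ on $\mathcal Y_0$, and logit $0$ on the new classes. Represent each $p^{(j)}$ by a new standard basis vector. Its logits are $-T$ on $\mathcal Y_0$ and $0$ on the anchor. On guard $i$ they are $-\tau+2(i-j)^2$ if $j\ge1$, and $0$ if $j=0$.

All columns lie in the span of the old columns, the indicator of $\mathcal Y_0$, and the three guard vectors $(1)_i,(i)_i,(i^2)_i$. So the centered matrix has rank between $n'$ and $n'+4$. Take a rank factorization $U^*A^*$. Since $n'\ge2k$, an arbitrarily small perturbation of $A^*$ gives the spark condition.

Let $T\to\infty$, with the resulting perturbation of $U^*A^*$ tending to zero. The posterior converges almost surely to the idealized one, which gives (a). By Lemma A.3, the loss converges uniformly to $F_\infty$. Lemmas A.3–A.5 then give (b).

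For (c), take an interior minimizer $(V,b)$. Every nearby affine readout reduces to a nearby pair of this form, by an invertible affine change of $h$ and a common shift of the logits. So $(U_V,b)$ gives a local minimum, and Lemmas A.3 and A.5 give its prediction. ∎

### A.4 Linear Optima Below the Threshold

*Proof of Theorem 3.*

**1. An identity of exponential sums.** Center $U$, and let $\tilde w_y$ be the rows of $\tilde W=UA$. If $\operatorname{rank}\tilde W<m$, we could refactor $\tilde W$ with an idle neuron. Lemma A.2 would then give $\tilde W=W^*$, contradicting $m<n'$. So the row space $R$ of $\tilde W$ has dimension $m$.

By Lemma A.1, $\tilde W^\top p(z)=\tilde W^\top q(z)$ on the support, where $q(z)=\operatorname{softmax}(\tilde Wz)$. By analyticity, this holds on all of $\mathbb R^n$. Clearing denominators gives
$$\sum_y\sum_{y'}(\tilde w_y-\tilde w_{y'})\,e^{\langle w_y+\tilde w_{y'},z\rangle}=0.\tag{7}$$
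Group the labels $y$ by the coset $w_y+R$. Exponentials with distinct exponents are linearly independent, so (7) still holds when $y$ is restricted to one group $J$.

**2. Counting classes.** The $w_y$ affinely span a space of dimension $n'$, so there are at least $n'-m+1\ge2$ groups. Put
$$\Phi=\sum_ye^{\langle\tilde w_y,z\rangle},\qquad P_J=\sum_{y\in J}e^{\langle w_y,z\rangle}.$$
The restricted identity says that
$$\nabla\log\Phi=\sum_{y\in J}\tilde w_y\,e^{\langle w_y,z\rangle}/P_J.$$
Thus $\nabla\log\Phi$ takes values in the convex hull of $|J|$ points. Its derivative at $0$ is $\tilde W^\top\tilde W/K$, which has rank $m$. Hence $|J|\ge m+1$, and $K\ge(m+1)(n'-m+1)$.

**3. Divisibility.** The additive group $\mathcal G$ generated by all the $w_y$ and $\tilde w_y$ is finitely generated and torsion-free. Integer combinations of the functions $e^{\langle\gamma,z\rangle}$, $\gamma\in\mathcal G$, therefore form a Laurent polynomial ring over $\mathbb Z$. This ring has unique factorization, and evaluation at $z=0$ is a homomorphism to $\mathbb Z$.

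Suppose $K$ is prime. Since $\Phi(0)=K$, some prime factor $\phi$ of $\Phi$ has $\phi(0)=\pm K$. If $\phi$ had one term, $K$ would divide every coefficient of $\Phi$. These are positive and sum to $K$, so all the $\tilde w_y$ would coincide, forcing $\tilde W=0$. Hence $\phi$ has at least two terms.

Choose a homomorphism $\chi:\mathcal G\to\mathbb Z$ that separates two exponents of $\phi$. The rule $\partial e^{\langle\gamma,z\rangle}=\chi(\gamma)e^{\langle\gamma,z\rangle}$ defines a derivation of the ring. The coefficients in (7) lie in $\mathcal G$, and applying $\chi$ to them gives
$$\Phi\sum_{y\in J}\chi(\tilde w_y)e^{\langle w_y,z\rangle}=P_J\,\partial\Phi.$$
Write $\Phi=\phi^\nu Q$ with $\phi\nmid Q$. After dividing by $\phi^{\nu-1}$, we find that
$$\phi\ \big|\ \nu\,Q\,(\partial\phi)\,P_J.$$

Now $\phi$ divides neither $Q$ nor the nonzero integer $\nu$. It does not divide $\partial\phi$ either. The exponents of $\partial\phi$ are among those of $\phi$, so comparing highest and lowest degrees in each variable would force the quotient to be constant. That contradicts the choice of $\chi$.

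So $\phi\mid P_J$. Evaluating at $0$ shows that $K$ divides $|J|$, although $0<|J|<K$. This proves (a).

**4. A linear global optimum.** Let $K_1=m+1$ and $K_2=n'-m+1$, with labels $(y_1,y_2)\in[K_1]\times[K_2]$. Let $Z_1,Z_2$ be independent and uniform on the Euclidean unit balls of $\mathbf 1^\perp\subset\mathbb R^{K_1}$ and $\mathbf 1^\perp\subset\mathbb R^{K_2}$. Use the logits
$$z_1(y_1)+\delta z_2(y_2).$$
For $\delta>0$, the rank is $n=n'$, the rows are distinct, and the posterior is a product $p_1\otimes p_2$.

Let $L_\delta(S)$ be the optimal loss for an $m$-dimensional subspace $S\subset\mathbf 1^\perp\subset\mathbb R^K$. The latents are bounded, so by the proof of Lemma A.1 it is smooth in $(\delta,S)$.

Let $S_0$ consist of the centered functions of $y_1$. Its optimal prediction is $q=p_1\otimes\mathrm{unif}$, since this matches the moments. The corresponding logits $\theta=z_1(y_1)$ are linear. By permutation symmetry, $\mathbb Ep_2$ is uniform, so independence gives $\mathbb E[(q-p)\theta^\top]=0$. By the envelope theorem, $S_0$ is a critical point of $L_\delta$ for every $\delta$.

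At $\delta=0$, the true logits are $\theta$. They are bounded and isotropic in $S_0$. So, for constants $c,c'>0$,
$$L_0(S)-L_0(S_0)\ge c\,\mathbb E\operatorname{dist}(\theta,S)^2=c'\|P_{S^\perp}P_{S_0}\|_F^2,$$
where $P_S$ denotes orthogonal projection. Thus $S_0$ is the unique minimizer of $L_0$, and its Hessian is positive definite.

By smoothness and compactness of the Grassmannian, for small $\delta$ the function $L_\delta$ is strictly convex on a fixed coordinate ball around $S_0$, and exceeds $L_\delta(S_0)$ outside it. The critical point $S_0$ is therefore the unique global minimizer.

A subspace of lower dimension lies in some $m$-dimensional $S\ne S_0$, so it is strictly worse. Hence every global minimizer has $S(U)=S_0$. Its centered readout is injective and its centered logits are $\theta$, so $h$ is linear on the support. This proves (b). ∎
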